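# Linear Program Size Bounds for Length-Restricted Multipath Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider minimizing congestion over paths of restricted length, in a network with $N$ nodes, $M$ links and $B$ commodities. For restrictions of comparable magnitude, Banner and Orda gave a linear program of size $O(NMB/\varepsilon)$ that attains the optimal congestion and exceeds each restriction by a factor of at most $1+\varepsilon$. We study how far this size can be reduced. Size is the number of inequalities, coefficients may be real, and the program is fixed before capacities and demands are given.

We prove an unconditional lower bound of $\Omega(MB/\varepsilon)$, for small $\varepsilon$ with $1/\varepsilon$ polynomial in $M$, and $B$ polynomially smaller than $\sqrt M$. It holds even if only the *average* excess length is bounded. For that requirement we give a matching program, of size $O(MB/\varepsilon)$, on every network. Finally, for integer capacities and demands of at most $U$, we recover the original guarantee from a program of size $O(MB\varepsilon^{-6}\log^3(\varepsilon^{-1}N\log 2U))$.

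**Keywords:** Routing, Congestion, Linear Programming, Extended Formulations, Lower Bounds.

## 1. Introduction

Spreading traffic over many paths relieves congestion, but only paths of acceptable length are useful. Banner and Orda [1] formalized this as Problem RMP (Restricted Multipath). Their linear program records, on every link, how much flow has traveled each possible distance. With a restriction $W$, this takes $O(MBW)$ variables. Rounding the distances gives an approximation scheme with $O(NMB/\varepsilon)$ variables.

The factor $N$ appears because rounding errors accumulate along a path. It also appears in approximation schemes for restricted shortest paths [2], [3] and in condensed time-expanded networks [4]. For finding a single path, faster algorithms are known in undirected [5] and directed [6] graphs. On acyclic graphs, [6] gives a dynamic program of size $\tilde O(N^2/\varepsilon)$. On general graphs these methods adapt to the objective function, so they do not yield one program for all capacities.

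On the negative side, [7] and [8] show that the standard dynamic programs for exact restricted paths are essentially time-optimal, under unproven complexity hypotheses. Unconditional bounds on linear programs come from the theory of extended formulations [9], [10], [11]. The bound for knapsack [12] excludes exact programs of polynomial size when weights are large. It does not determine the dependence on $M$, $B$ and $W$, or the size needed for an approximation.

### Our Results

We first show that the factors $M$, $B$ and $1/\varepsilon$ are necessary *simultaneously*. For each fixed $a$, the bound $\Omega(MB/\varepsilon)$ holds for $B\le M^{1/2-1/a}$ and all sufficiently small $\varepsilon\ge M^{-a}$ (Theorem 3.1). It applies even to programs that lose a factor $1+\varepsilon$ in congestion and bound only the average excess length. In the corresponding range, the exact program of [1] is therefore optimal up to a constant factor.

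We then match this bound. A program of size $O(MB/\varepsilon)$ attains the optimal congestion with average relative excess at most $\varepsilon$. With an extra factor $\log(2/\delta)$, all but a $\delta$ fraction of each demand stays within $1+\varepsilon$ times its restriction (Theorem 4.1). This program rounds no weights. It restricts the flow on each link to be a low-degree trigonometric polynomial in the distance traveled.

Finally, we reduce the dependence on $\delta$ to a power of $\log\log(1/\delta)$, at the price of a higher power of $1/\varepsilon$ (Theorem 5.1). For integer capacities and demands of at most $U$, we can then take $\delta$ so small that the full guarantee of [1] follows. For fixed $\varepsilon$, this replaces the factor $N$ by $\log^3(N\log 2U)$ (Corollary 5.1).

All these results concern program size. We make no claims about running time.

### Organization

Section 2 defines programs and their guarantees. Section 3 proves the lower bound, and Section 4 matches it. Section 5 recovers the guarantee of [1]. Section 6 lists the remaining gaps.

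## 2. Model and Problem Formulation

A *network* is a directed graph $G(V,E)$ with $N$ nodes, $M$ links and positive integer weights $w_e$. The weight $W(p)$ of a path is the sum of its link weights. There are $B$ commodities. Commodity $i$ has a source $s_i$, a target $t_i$ and a weight restriction $W_i$. We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$.

A *path flow* with demands $\gamma$ assigns nonnegative values, of total $\gamma_i$, to the paths from $s_i$ to $t_i$. The *load* of a link is the total flow over it.

**Problem RMP** [1] Given capacities $c_e>0$ and demands $\gamma$, find a path flow that obeys the weight restrictions and has loads at most $\alpha c_e$, with $\alpha$ as small as possible. The optimal congestion factor is denoted by $\alpha^*$.

**Definition 2.1** Fix the network, the commodities and the restrictions. Consider a system of linear equations and inequalities, with real coefficients, in $x\in\mathbb R^E$, $\gamma\in\mathbb R^B$ and finitely many auxiliary variables. Let $Q$ be the projection of its solution set onto $(x,\gamma)$. The system is a *program* if $(x,\gamma)\in Q$ whenever some path flow with demands $\gamma$ obeys the restrictions and has loads at most $x$. Its *size* is the number of inequalities, including sign constraints.

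A program is used by minimizing $\alpha$ subject to $(\alpha c,\gamma)\in Q$. The minimum is at most $\alpha^*$. We now specify what a point of $Q$ must guarantee.

**Definition 2.2** The *lateness* of a path $p$ of commodity $i$ is $(W(p)/W_i-1)^+$.

**Definition 2.3** A program is an *$(\varepsilon,\delta)$-program* if every $(x,\gamma)\in Q$ admits a path flow with demands $\gamma$ and loads at most $x$, in which at most a $\delta$ fraction of each demand has lateness above $\varepsilon$.

**Definition 2.4** A program is a *weak $\varepsilon$-program* if every $(x,\gamma)\in Q$ admits a path flow with demands $\gamma$ and loads at most $(1+\varepsilon)x$, in which each commodity has flow-weighted average lateness at most $\varepsilon$.

Throughout, $\varepsilon\le1$. The rounding construction of [1] gives an $(\varepsilon,0)$-program. Any $(\varepsilon,\delta)$-program with $\delta\le\varepsilon/2$ is a weak $\varepsilon$-program: discard the flow of lateness above $\varepsilon$ and scale up the rest.

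For the upper bounds it suffices to treat one commodity $(s,t)$ with restriction $W$. We then take one system per commodity and bound the sum of their loads by $x$. Links heavier than $W$ are given no flow.

## 3. Lower Bound for Problem RMP

**Theorem 3.1** For every integer $a\ge2$ there is a $c>0$ with the following property. Let $M\ge1/c$, $1\le B\le M^{1/2-1/a}$ and $M^{-a}\le\varepsilon\le c$. Then there is an acyclic network with at most $M$ links, and $B$ commodities with a common restriction $W\le1/\varepsilon$, for which every weak $\varepsilon$-program has size at least $cMB/\varepsilon$.

We build a network in which a path selects a tuple from a product set of size about $MB/\varepsilon$. Every two coordinates of the tuple meet on some link. This requires reading coordinates repeatedly, and the weight restriction keeps the readings consistent.

The three-stage skeleton follows [8]. Checking copies of a value through their average is an idea of [7]. We replace the average-free sets used there by quadratic link prices, so that only constant factors are lost.

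### 3.1 The Network

Fix $k\ge2$ and positive integers $n,J,m$ with
$$BJ\le n,\qquad m^2\le J.$$
Put $q=k+3$ and $r=3(k-1)$. Implicit constants in this section depend on $k$.

Take disjoint sets $X_0,\dots,X_{k+2}$. Here $X_0=[B]\times[J]$, the sets $X_1,\dots,X_k$ are copies of $[m]$, and $X_{k+1},X_{k+2}$ are copies of $[n]$. Let $X$ be their union and $Z$ their product. We also view each $z\in Z$ as a $q$-element subset of $X$.

A *chain* is a series of $\binom k2$ bundles, one for each pair $1\le i<j\le k$, in a fixed order. The bundle of $(i,j)$ has $m^2$ parallel two-link routes, labeled by $X_i\times X_j$. A path that takes one of them *reads* a value for $i$ and a value for $j$. The network is as follows.

- Each element of $X_0\cup X_{k+1}\cup X_{k+2}$ has its own chain. Each element of $X_0$ also has an *exit node*.
- For each $(o,l)\in X_0$, one link leads from $s_o$ to the start of chain $(o,l)$, and one from exit node $(o,l)$ to $t_o$.
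- The end of every $X_0$-chain is linked to the start of every $X_{k+1}$-chain. The end of every $X_{k+1}$-chain is linked to the start of every $X_{k+2}$-chain. The end of every $X_{k+2}$-chain is linked to every exit node.

There are $O(n^2)$ links. All source–target paths have the same number $h=O(1)$ of links.

A path $p$ of commodity $o$ starts with some chain $(o,l)$ and leaves through some exit node $(o,l')$. For each $i\in[k]$ it reads $r$ values $y_{i1},\dots,y_{ir}$. Define
$$D_i=\sum_{j=2}^r(y_{ij}-y_{i1}),\qquad S_i=\sum_{j=2}^r(y_{ij}^2-y_{i1}^2),$$
$$\Delta(p)=l-l'+2J\sum_{i=1}^k(rm)^{i-1}D_i .$$
The position of a bundle determines which readings it supplies. Hence each of these quantities is a sum of integer link contributions.

Let $\Delta_e$ be the contribution of link $e$ to $\Delta$, and let $H=1+\max_e|\Delta_e|$. Set $w_e=H+\Delta_e$ and $W=hH$. Then
$$W(p)=W+\Delta(p),\qquad J\le W=O(Jm^k).$$

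Each $z\in Z$ defines a path $p_z$. It uses the chains of $z_0,z_{k+1},z_{k+2}$, always reads $z_i$ for $i$, and leaves through exit node $z_0$. Its weight is exactly $W$.

### 3.2 Link Prices

**Lemma 3.1** There is a constant $C$ such that, for every $Y\subseteq X$, there are link prices $\pi_e$ with $|\pi_e|\le CW$ that satisfy:

a. $\pi(p_z)=(|Y\cap z|-1)^2$ for every $z\in Z$;

b. $\pi(p)\ge-C\Delta(p)^+$ for every path $p$ of every commodity.

**Proof** For bits $\chi_0,\dots,\chi_{q-1}$,
$$\Big(\sum_i\chi_i-1\Big)^2=\sum_{i<j}\left(2\chi_i\chi_j-\frac{\chi_i+\chi_j}{q-1}+\binom q2^{-1}\right).\tag{1}$$

For each pair $i<j$, fix a position along the paths at which the link specifies an element of $X_i$ and an element of $X_j$. If the pair meets $[k]$, a suitable bundle does so through its label and the owner of its chain. The other three pairs use the three layers of connecting links. For the pair $(0,k+2)$, the element of $X_0$ is that of the exit node.

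Charge each link at that position the $(i,j)$ term of (1), with the bits indicating membership in $Y$. Let $T(p)$ be the total charge of $p$. Then $|T(p)|\le\Lambda:=2q^2$ and $T(p_z)=(|Y\cap z|-1)^2$.

Put $\Lambda'=(kr+1)\Lambda$ and
$$\rho=T+\Lambda\sum_iS_i,\qquad \pi=\rho-\Lambda'\Delta .$$
The link contributions to $\pi$ are $O(W)$, and (a) holds. For (b) it suffices to show that $\rho\ge-\Lambda'|\Delta|$, since then $\pi\ge-2\Lambda'\Delta^+$.

Suppose first that some $D_i\ne0$. All $|D_i|$ are smaller than $rm$. Considering the smallest $i$ with $D_i\ne0$ shows that $\sum_i(rm)^{i-1}D_i$ is a nonzero integer. Hence $|\Delta|\ge J\ge m^2$. Since $|S_i|\le rm^2$, we get $\rho\ge-\Lambda'm^2\ge-\Lambda'|\Delta|$.

Suppose now that all $D_i=0$. Then $S_i=\sum_j(y_{ij}-y_{i1})^2\ge0$ and $\Delta=l-l'$. There are three cases.

- If $l\ne l'$, then $\rho\ge-\Lambda\ge-\Lambda'|\Delta|$.
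- If some $S_i\ne0$, then $\rho\ge-\Lambda+\Lambda=0$.
- Otherwise $p=p_z$ for some $z$, and $\rho\ge0$ by (a). ■

### 3.3 Counting Inequalities

The next lemma concerns a product version of the unique disjointness matrix of [10], [11]. We prove it in the Appendix.

**Lemma 3.2** Suppose that nonnegative functions $u_j,v_j$ satisfy
$$(|Y\cap z|-1)^2+\frac1{4q}=\sum_{j=0}^Ru_j(z)v_j(Y)\qquad(z\in Z,\ Y\subseteq X).\tag{2}$$
Then $R+1\ge c_q|Z|$, where $c_q>0$ depends only on $q$.

**Proof of Theorem 3.1** Take a weak $\varepsilon$-program of size $R$ for the network above. Assume for now that
$$(h+1)C\varepsilon W\le\frac1{4q}.\tag{3}$$

Fix $Y$ and put $\bar\pi_e=\pi_e+CW\ge0$. Let $(x,\gamma)\in Q$ with $\sum_o\gamma_o=1$. In the path flow of Definition 2.4, the average of $\Delta^+$ is at most $\varepsilon W$. Lemma 3.1(b) gives
$$(1+\varepsilon)\,\bar\pi\cdot x\ge hCW-C\varepsilon W.$$
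By (3), the affine function $\bar\pi\cdot x-hCW+1/(4q)$ is therefore nonnegative on all solutions with $\sum_o\gamma_o=1$.

We now apply the factorization argument of [9], [11]. By Farkas' lemma, on these solutions the function equals a nonnegative combination of the constant $1$ and the slacks of the $R$ inequalities. Call the coefficients $v_0(Y),\dots,v_R(Y)$.

For each $z$, Definition 2.1 provides a solution in which $x$ is the incidence vector of $p_z$ and $\gamma$ is the unit demand of its commodity. Fix one such solution. Let $u_1(z),\dots,u_R(z)$ be its slacks, and let $u_0(z)=1$. By Lemma 3.1(a), we obtain (2). Thus
$$R+1\ge c_q\,BJm^kn^2.\tag{4}$$

It remains to choose the parameters. Let $k=4a^2$, and take $n=\Theta(\sqrt M)$ small enough that the network has at most $M$ links. For large $M$, we have $J_0:=\lfloor n/B\rfloor\ge M^{1/(2a)}$.

Let $A=c'/\varepsilon$, where the constant $c'\le1$ is so small that $Jm^k\le A$ implies both (3) and $W\le1/\varepsilon$. Taking $c\le c'$ ensures that $A\ge1$.

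- If $A\le J_0$, set $J=\lfloor A\rfloor$ and $m=1$.
- Otherwise set $J=J_0$ and $m=\lfloor(A/J)^{1/k}\rfloor$. Then $m^2\le M^{2a/k}\le J$.

In both cases $2^{-k}A\le Jm^k\le A$. Hence (4) gives $R=\Omega(MB/\varepsilon)$. ■

An exact program, that is, a $(0,0)$-program, is a weak $\varepsilon$-program for every $\varepsilon$. Taking $\varepsilon=1/W$ gives the following.

**Corollary 3.1** Let $a,c,M,B$ be as in Theorem 3.1, and let $1/c\le W\le M^a$. On some network with at most $M$ links, $B$ commodities and restrictions at most $W$, every exact program has size at least $cMBW$. ■

## 4. A Program of Matching Size

**Theorem 4.1** For every network and all $\varepsilon,\delta\in(0,1]$, there is an $(\varepsilon,\delta)$-program of size $O(MB\varepsilon^{-1}\log(2/\delta))$. The path flow that it guarantees also has average lateness at most $\varepsilon$ for each commodity.

We regard weight as time on a cyclic clock, and blur the departure time of the flow. Traversing a link shifts the time profile of the flow. Trigonometric polynomials of a given degree are preserved by all shifts, so no error accumulates along a path. Smoothing a flow in time also appears in [4], where it is combined with rounding.

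### 4.1 The Kernel

Set
$$L=\lceil90/\varepsilon\rceil,\qquad r=2+\lceil\log_4(1/\delta)\rceil,\qquad D=r(L-1).$$
Multiply $W$ and all weights by a common integer, so that $L$ divides $W$ and $T:=3W>2D$. Put $u=T/L$. We use the generalized Jackson kernel [15]
$$\kappa(\tau)=\kappa_0\left(\frac{\sin(\pi L\tau/T)}{L\sin(\pi\tau/T)}\right)^{2r},\qquad\int_0^T\kappa=1 .$$
It is a nonnegative trigonometric polynomial of period $T$ and degree $D$.

Recall that the mean of a trigonometric polynomial of degree $d$ equals its average over any $d+1$ or more points equally spaced around the period. In particular, $\kappa$ is a probability distribution on the integers in $(-T/2,T/2]$. Let $\theta=\theta_1+\theta_2$ be the sum of two independent samples from it. Put $t_j=jT/(2D+1)$ for $0\le j\le2D$.

**Lemma 4.1**

a. $\mathbb E|\theta|\le\varepsilon W/5$ and $\Pr[|\theta|>\varepsilon W/2]\le\delta/4$.

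b. For each integer $\omega$, the function $\tau\mapsto\Pr[\omega+\theta\equiv\tau \pmod T]$ is a nonnegative combination of the functions $\kappa(\tau-t_j)$.

**Proof** (a) The ratio of sines is at least $1/2$ for $|\tau|\le u/2$, so $\kappa_0\le4^r/u$. For $0<|\tau|\le T/2$, its absolute value is at most $u/(2|\tau|)$. Hence $\kappa(\tau)\le u^{-1}(u/|\tau|)^{2r}$.

Comparing the sum with an integral gives $\Pr[|\theta_1|>ju]\le j^{1-2r}$ for integers $j\ge1$. Therefore $\mathbb E|\theta|\le6u\le\varepsilon W/5$. Also, $\Pr[|\theta|>4u]\le4^{1-r}\le\delta/4$, and $4u\le\varepsilon W/2$.

(b) The function $y\mapsto\kappa(y-\omega)\kappa(\tau-y)$ has degree at most $2D$. The probability in question is thus
$$\sum_{y=0}^{T-1}\kappa(y-\omega)\kappa(\tau-y)=\frac T{2D+1}\sum_{j=0}^{2D}\kappa(t_j-\omega)\,\kappa(\tau-t_j).\qquad■$$

### 4.2 Linear Programming Formulation

Clock positions $\tau$ range over $\{-W,\dots,2W-1\}$, with arithmetic modulo $T$. For each $e\in E\cup\{+,-\}$, introduce variables $y_{ej}\ge0$ and write
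$$f_e(\tau)=\sum_{j=0}^{2D}y_{ej}\,\kappa(\tau-t_j).$$
For a link $e$, this is the flow that enters $e$ at time $\tau$. The functions $f_+$ and $f_-$ describe injection at $s$ and removal at $t$. Let
$$\Omega=\sum_{e\in E}\ \sum_{\tau\ge2W-w_e}f_e(\tau)$$
be the flow that wraps around the clock. As in [1], $I(v)$ and $O(v)$ are the sets of links entering and leaving $v$.

**Program BL (Band-Limited)**
$$\sum_{e\in I(v)}f_e(\tau-w_e)+\mathbf 1_{v=s}f_+(\tau)=\sum_{e\in O(v)}f_e(\tau)+\mathbf 1_{v=t}f_-(\tau)\quad\forall v,\tau\tag{5}$$
$$\sum_\tau f_+(\tau)=\gamma,\qquad\sum_\tau f_e(\tau)\le x_e\quad\forall e\in E\tag{6}$$
$$\sum_\tau(-\tau)^+f_+(\tau)+\sum_\tau(\tau-W)^+f_-(\tau)+T\Omega\le\varepsilon W\gamma\tag{7}$$
$$\sum_{\tau<-\varepsilon W/2}f_+(\tau)+\sum_{\tau>W+\varepsilon W/2}f_-(\tau)+\Omega\le\delta\gamma\tag{8}$$

There are $O(MD)$ variables and inequalities. Consequently, only $O(MD)$ of the equations are independent.

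**Proof of Theorem 4.1** We first verify Definition 2.1. The constraints are homogeneous, so it suffices to consider one unit of flow on a path of weight at most $W$. Let it depart at the random time $\theta$ modulo $T$. By Lemma 4.1(b), all its profiles have the required form. Constraints (5) and (6) hold.

If $|\theta|<W$, the unit does not wrap and contributes at most $|\theta|$ to (7). Otherwise it wraps at most once and contributes at most $5W\le5|\theta|$. Its contribution to (8) is zero if $|\theta|\le\varepsilon W/2$, and at most $3$ otherwise. Lemma 4.1(a) now gives (7) and (8).

Conversely, take any solution. By (5), it is a nonnegative flow in the network with nodes $(v,\tau)$. Decompose it into paths and cycles [16], discard the cycles, and project to $G$. By (6), we get a path flow of value $\gamma$ with loads at most $x$.

A path that starts at $(s,\tau)$, ends at $(t,\tau')$ and wraps $j$ times has weight $\tau'-\tau+jT$. This exceeds $W$ by at most $(-\tau)^++(\tau'-W)^++jT$. Thus (7) bounds the average lateness by $\varepsilon$.

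If the lateness of the path exceeds $\varepsilon$, then $\tau<-\varepsilon W/2$, or $\tau'>W+\varepsilon W/2$, or $j\ge1$. By (8), such paths carry at most $\delta\gamma$. ■

Taking $\delta=1$ gives the tight bound.

**Corollary 4.1** In the range of Theorem 3.1, the worst-case size of a smallest weak $\varepsilon$-program is $\Theta(MB/\varepsilon)$. ■

With $\delta=\varepsilon/2$, one can instead keep *every* path within $1+\varepsilon$ times its restriction, at congestion at most $(1+\varepsilon)\alpha^*$. In the same range, the size is then optimal up to a factor $O(\log(2/\varepsilon))$.

## 5. Optimal Congestion with Every Path Restricted

To obtain both guarantees of [1] at once, we need an exponentially small $\delta$. The following theorem makes this affordable.

**Theorem 5.1** For every network and all $\varepsilon,\delta\in(0,1]$, there is an $(\varepsilon,\delta)$-program of size
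$$O\big(MB\,\varepsilon^{-6}\log^3(2\varepsilon^{-1}\log(4/\delta))\big).$$

We now use a noncyclic clock and let flow wait at nodes. Waiting is only an accounting device, which makes the elapsed time an upper bound on the weight. The time profile will consist of a few exponential pieces whose rates grow geometrically. Its tails therefore decay doubly exponentially in the number of pieces.

### 5.1 The Profiles

Put
$$\eta=\varepsilon/15,\qquad b=1/\eta,\qquad\nu=1+10\eta,\qquad\nu'=(1+\eta)^2 .$$
Let $\lambda_{-1}=0$ and $\lambda_k=\eta(1+\eta)^k$ for $k\ge0$. Let $K$ be the least integer with $\lambda_K\ge\ln(4/\delta)$. Then
$$30\le2b\le K=O\big(\varepsilon^{-1}\log(2\varepsilon^{-1}\log(4/\delta))\big).$$

Let $g$ be the continuous function with $g(0)=0$ and the following slopes: $\lambda_0$ on $(-1,\infty)$, $\lambda_k$ on $(-k-1,-k)$ for $1\le k<K$, and $\lambda_K$ on $(-\infty,-K)$. For $\tau\le0$ and $u\in[0,1]$, define
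$$a_u(\tau)=e^{g(\tau)+ug'(\tau)},\qquad L_u(\tau)=\int_{-\infty}^\tau a_u,\qquad A(u)=L_u(0).$$
The values of $a_u$ at the breakpoints of $g$ are immaterial.

Since $\nu'\le2$, the slope of $g$ on $[\tau,\tau+\nu']$ is at least $g'(\tau)/\nu'$. Hence $a_1(\tau)\le e^{g(\tau+\nu')}$, and so
$$L_1(\tau)\le\int_{-\infty}^{\tau+\nu'}e^g,\qquad A(1)-A(0)\le\nu'e^{2\eta}\le2.\tag{9}$$

For $\sigma\in[0,1]$, put
$$m(\sigma)=1-\eta\big(A(\sigma)+A(1-\sigma)-2A(0)\big).$$
By (9), $1-4\eta\le m(\sigma)\le1$. Define the density
$$\phi_\sigma(\tau)=\begin{cases}a_{1-\sigma}(\tau)&\tau<0,\\ m(\sigma)&0\le\tau\le b,\\ a_\sigma(b-\tau)&\tau>b,\end{cases}$$
and let $\Psi_\sigma(\tau)=\int_{-\infty}^\tau\phi_\sigma$. The total mass is $\mu=b+2A(0)\ge1$, independently of $\sigma$.

Call a family of functions of $\tau$ *small* if it lies in a cone generated by $O(K)$ nonnegative functions.

**Lemma 5.1**

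a. The family $\{\phi_\sigma\}$ is small, with integrable generators.

b. Each $\phi_\sigma$ has mass at most $\delta/4$ below $-K-2$, and at most $\delta/4$ above $b+K+2$.

c. For each fixed $w\in(0,1)$, the family $\{\Psi_\sigma(\tau-w)-\Psi_{\sigma+w}(\tau):0\le\sigma\le1-w\}$ is small.

d. The family $\{\Psi_\sigma(\tau)-\Psi_0(\tau-\nu):0\le\sigma\le1\}$ is small.

**Proof** (a) On each of its $2K+3$ pieces, $\phi_\sigma$ is a multiple of a fixed function.

(b) Both masses have the form $L_u(-K-2)\le e^{-\lambda_K}/\lambda_K\le\delta/4$.

(c) Let $d_{-1}=1$ and $d_k(u)=e^{\lambda_ku}-e^{\lambda_{k-1}u}$ for $0\le k\le K$. These functions are nonnegative for $u\ge0$. Let $\mathcal K$ be the cone that they generate. By telescoping, $\mathcal K$ contains $e^{\lambda_ku}$ and $e^{\lambda_ku}-1$, and hence also $A(u)-A(0)$. It is closed under shifts by $\xi\ge0$, because
$$d_k(u+\xi)=e^{\lambda_k\xi}d_k(u)+d_k(\xi)e^{\lambda_{k-1}u}\qquad(0\le k\le K).\tag{10}$$

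On each piece, $\partial_ua_u=\partial_\tau a_u$. Integrating piece by piece gives
$$\partial_uL_u(\tau)=a_u(\tau)+\sum_{k=1}^Ke^{g(-k)}d_k(u)\mathbf 1_{\tau>-k}.$$
In particular, $A'(u)-1\in\mathcal K$. Away from breakpoints, the function $H_\sigma=-(\partial_\sigma+\partial_\tau)\Psi_\sigma$ is therefore
$$H_\sigma(\tau)=\begin{cases}\sum_{k=1}^Ke^{g(-k)}d_k(1-\sigma)\mathbf 1_{\tau>-k}&\tau<0,\\ (1-\eta\tau)A'(1-\sigma)+\eta\tau A'(\sigma)-m(\sigma)&0<\tau<b,\\ \sum_{k=1}^Ke^{g(-k)}d_k(\sigma)\mathbf 1_{\tau<b+k}&\tau>b.\end{cases}$$
The middle expression equals
$$(1-\eta\tau)\big(A'(1-\sigma)-1\big)+\eta\tau\big(A'(\sigma)-1\big)+\big(1-m(\sigma)\big).$$
It follows that there are fixed, bounded, nonnegative functions $h_k,\tilde h_k$ with
$$H_\sigma(\tau)=\sum_{k=-1}^K\big(d_k(\sigma)h_k(\tau)+d_k(1-\sigma)\tilde h_k(\tau)\big).\tag{11}$$

Since $\Psi$ is continuous and piecewise smooth,
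$$\Psi_\sigma(\tau-w)-\Psi_{\sigma+w}(\tau)=\int_0^wH_{\sigma+\xi}(\tau-w+\xi)\,d\xi .$$
Substitute (11), and expand $d_k(\sigma+\xi)$ and $d_k((1-w-\sigma)+(w-\xi))$ by (10). The result is a combination of $2K+4$ nonnegative functions that do not depend on $\sigma$. Its coefficients are the nonnegative numbers $d_k(\sigma)$ and $d_k(1-w-\sigma)$.

(d) We have $\Psi_\sigma-\Psi_1=\int_\sigma^1(H_u+\phi_u)\,du$. These functions form a small family by (a) and (11). One more generator therefore suffices, provided that
$$\Psi_0(\tau-\nu)\le\Psi_1(\tau)\quad\text{for all }\tau.\tag{12}$$

The symmetry $\Psi_{1-\sigma}(\tau)=\mu-\Psi_\sigma(b-\tau)$ shows that (12) at $\tau$ is equivalent to (12) at $b+\nu-\tau$. As $\nu\le b$, we may assume $\tau\le b$. Write $m_0=m(0)=m(1)$. By (9), $m_0\ge1-2\eta$, so
$$m_0\nu\ge1+6\eta\ge e^{4\eta}\ge\nu'e^{2\eta}.\tag{13}$$

For $\nu\le\tau\le b$, inequality (12) reads $A(1)-A(0)\le m_0\nu$. This follows from (9) and (13).

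For $\tau<\nu$, put $z=\tau-\nu+\nu'$, so that $z\le\tau$ and $z<\nu'$. By (9), the left side of (12) is at most $\int_{-\infty}^ze^g$. If $z\le0$, this integral equals $\Psi_1(z)\le\Psi_1(\tau)$. If $z>0$, then by (13) it is at most
$$A(0)+ze^{2\eta}\le A(0)+m_0z\nu/\nu'\le A(0)+m_0\tau=\Psi_1(\tau).\qquad■$$

### 5.2 Linear Programming Formulation

Rescale the weights so that $W=K/\eta$. Subdivide every link into $\lceil W/\eta\rceil$ equal links, so that all weights are at most $\eta$. All weights are then integer multiples of some $\zeta\in(0,1]$. We work in the subdivided network. Each piece of a link inherits its bound $x_e$.

The variables are nonnegative coefficients of the generators from Lemma 5.1, each shifted by $i\nu$ for every integer $0\le i\le2W$. They describe two kinds of functions.

- For $e\in E\cup\{+,-\}$, the *cumulative flow* $F_e(\tau)$ is the integral up to $\tau$ of a combination of the shifted generators from (a).
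- For $e\in E$, the *waiting flow* $S_e(\tau)$ at the head of $e$ is a combination of the shifted generators from (c), with $w=w_e$, and from (d).

Put $\tau_0=-K-2$ and $\tau_1=\nu W/(1-\eta)+b+K+2$.

**Program PE (Piecewise Exponential)**
$$\sum_{e\in I(v)}\big(F_e(\tau-w_e)-S_e(\tau)\big)+\mathbf 1_{v=s}F_+(\tau)=\sum_{e\in O(v)}F_e(\tau)+\mathbf 1_{v=t}F_-(\tau)\quad\forall v,\ \tau\in\zeta\mathbb Z\tag{14}$$
$$\sum_{e\in I(v)}F_e(\infty)+\mathbf 1_{v=s}\gamma=\sum_{e\in O(v)}F_e(\infty)+\mathbf 1_{v=t}\gamma\quad\forall v\tag{15}$$
$$F_+(\infty)=F_-(\infty)=\gamma,\qquad F_e(\infty)\le x_e\quad\forall e\in E\tag{16}$$
$$F_+(\tau_0)+\gamma-F_-(\tau_1)\le\delta\gamma\tag{17}$$

There are finitely many variables, so (14) is equivalent to finitely many equations.

**Proof of Theorem 5.1** Each original link has $O(W/\eta)$ pieces, and each piece has $O(KW)$ variables. The size per commodity is thus $O(MK^3/\eta^3)$, as claimed.

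To verify Definition 2.1, take one unit of flow on a path of weight at most $W$. Give it a state $(i,\sigma)$, initially $(0,0)$, with cumulative profile $\Psi_\sigma(\tau-i\nu)/\mu$. After a link of weight $w$, the state becomes $(i,\sigma+w)$ if $\sigma+w\le1-\eta$, and $(i+1,0)$ otherwise. In either case $\sigma+w\le1$.

The waiting flow is the arriving profile minus the next profile. It has the required form by Lemma 5.1(c), together with (d) when $i$ increases. Thus (14)–(16) hold. Each increase of $i$ consumes weight more than $1-\eta$, so $i\le W/(1-\eta)\le2W$. Lemma 5.1(b) then gives (17).

Conversely, take any solution. Form a network with nodes $(v,\tau)$ for $\tau\in\zeta\mathbb Z$. The copy of link $e$ that departs at time $\tau$ carries $F_e(\tau)-F_e(\tau-\zeta)$. Injections and removals are defined likewise. The waiting arc from $(v,\tau)$ to $(v,\tau+\zeta)$ carries $\sum_{e\in I(v)}S_e(\tau)$.

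For each $v$, merge all copies with $\tau\le\tau_0$ into one node, and all copies with $\tau\ge\tau_1+\zeta$ into another. By (14)–(16), the result is a nonnegative flow of value $\gamma$ in a finite network. Decomposing it and projecting to $G$ gives a path flow with loads at most $x$.

By (17), at most $\delta\gamma$ of this flow starts in an early merged node or ends in a late one. Time never decreases along an arc, so every other path has weight at most
$$\tau_1+1-\tau_0=\frac{\nu W}{1-\eta}+b+2K+5\le(1+12\eta)W+3K=(1+\varepsilon)W.\qquad■$$

### 5.3 Removing the Error

**Corollary 5.1** For every network, $\varepsilon\in(0,1]$ and integer $U\ge1$, there is a program of size
$$O\big(MB\,\varepsilon^{-6}\log^3(\varepsilon^{-1}N\log2U)\big)$$
with the following property. Consider any feasible instance of Problem RMP whose capacities and demands are positive integers of at most $U$. An optimal solution of the program yields at most $M+B$ paths, all of lateness at most $\varepsilon$, over which the demands can be routed with congestion factor at most $\alpha^*$.

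**Proof** Put $\Gamma=(M+B)!\,U$, and apply Theorem 5.1 with $\delta=1/(4BU\Gamma^2)$. As in [1], commodities are distinct node pairs, so $M,B\le N^2$. The size bound follows.

Take the path flow given by an optimal solution. Discard the flow of lateness above $\varepsilon$, scale up the rest, and remove loops. The congestion factor is now at most $\alpha^*/(1-\delta)$. By Carathéodory's theorem, at most $M+B$ of these paths suffice to give the same loads and demands. Let $\alpha'$ be the least congestion factor attainable over those paths. Since $\alpha^*\le BU$,
$$\alpha'\le\alpha^*+2\delta BU<\alpha^*+\Gamma^{-2}.$$

Both $\alpha'$ and $\alpha^*$ are optimal values of path formulations with $M+B$ rows. Their constraint matrices have entries $0$ and $1$, except in the column of $\alpha$, whose entries have absolute value at most $U$. By Cramer's rule, both values are fractions with denominators at most $\Gamma$. Distinct fractions of this kind differ by at least $\Gamma^{-2}$. Hence $\alpha'\le\alpha^*$. ■

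## 6. Future Research

**Arbitrary capacities.** The program of Corollary 5.1 depends on $U$. For $(\varepsilon,0)$-programs, which serve all real capacities at once, a gap remains between $\Omega(MB/\varepsilon)$ and $O(NMB/\varepsilon)$.

**Dependence on the precision.** We have not optimized the power of $1/\varepsilon$ in Theorem 5.1. We also do not know whether the factor $\log(2/\delta)$ in Theorem 4.1 is necessary when $\delta$ is close to $\varepsilon$.

## Appendix

The proof of Lemma 3.2 combines a corruption argument, in the spirit of [13] and [11], with the sunflower lemma. A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *kernel*. By [14], a family of more than $q!\,\ell^q$ distinct $q$-element sets contains a sunflower with $\ell+1$ members.

**Proof of Lemma 3.2** Choose $Y\subseteq X$ uniformly at random. For $P\subseteq X$, let
$$\xi_P=\mathbf 1_{|Y\cap P|=0}-2\cdot\mathbf 1_{|Y\cap P|=1}.$$
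Denote the left side of (2) by $S(z,Y)$. For every $z\in Z$,
$$\mathbb E[\xi_zS(z,Y)]=2^{-q}\Big(1+\frac1{4q}-\frac{2q}{4q}\Big)\ge2^{-q-1}.\tag{18}$$

Let $v(Y)$ be any function with values in $[0,1]$. For $\theta\in(0,1)$, put
$$Z_\theta=\{z\in Z:\mathbb E[\xi_zv]\ge\theta\}.$$
Suppose that $Z_\theta$ contains a sunflower with $\ell\ge2$ members $P_0\cup P_j$, where $P_0$ is the kernel and $P_1,\dots,P_\ell$ are the disjoint, nonempty petals. Pointwise, $\xi_{P_0\cup P_j}\le\mathbf 1_{Y\cap P_0=\emptyset}\,\xi_{P_j}$. Therefore
$$\ell\theta\le\mathbb E\Big[v\,\mathbf 1_{Y\cap P_0=\emptyset}\sum_{j=1}^\ell\xi_{P_j}\Big]\le\ell\,\Pr\Big[\sum_{j=1}^\ell\xi_{P_j}>0\Big].$$

The variables $\xi_{P_1},\dots,\xi_{P_\ell}$ are independent and lie in $[-2,1]$. Their means are $2^{-|P_j|}(1-2|P_j|)\le-2^{-q}$. By Hoeffding's inequality [17], $\theta\le\exp(-2\ell\,4^{-q}/9)$.

So no sunflower in $Z_\theta$ has more than $1+5\cdot4^q\ln(1/\theta)$ members. The sunflower lemma now gives
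$$\sum_{z\in Z}\big(\mathbb E[\xi_zv]\big)^+=\int_0^1|Z_\theta|\,d\theta\le q!\int_0^1\big(1+5\cdot4^q\ln(1/\theta)\big)^qd\theta=:C_q<\infty.\tag{19}$$

In (2), discard the zero terms and rescale the others so that $\max_Yv_j(Y)=1$. Then $u_j(z)\le\max S\le q^2$. Summing (18) over $z$ and applying (19) to each $v_j$ yields
$$2^{-q-1}|Z|\le\sum_j\sum_zu_j(z)\,\mathbb E[\xi_zv_j]\le(R+1)\,q^2C_q.\qquad■$$
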